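# A Short Proof of the Support-Confidence Border Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The border theorem of Bayardo and Agrawal concerns interestingness metrics that are convex and are smallest when antecedent and consequent are independent. It states that mining the upper and lower support-confidence borders yields a best rule for any such metric. In this paper, we derive the theorem from one identity, which treats both borders together and replaces four monotonicity claims. The original hypotheses suffice whenever some best rule has confidence strictly between 0 and 1. At confidence 0 or 1 we assume that the metric is continuous, as entropy gain, gini, and chi-squared value are. At confidence 0 we also break ties by antecedent support. Examples with three records show that the theorem is false if either proviso is omitted.

## 1. Introduction

Rules mined from data can be ranked in many ways, and a user seldom knows in advance which ranking will be the most informative. Bayardo and Agrawal [1] showed that the choice can often be postponed. One mines the rules that offer the best trade-offs between support and confidence, and later selects among them with the desired metric. For metrics that grow with support and confidence, this is clearly sound. The main theorem of [1], its Theorem 3.8, covers the harder case of convex metrics such as entropy gain, gini, and chi-squared value, which reward both positive and negative correlation.

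In this paper, we give a simpler proof of that theorem. Plot each rule by the numbers of negative and positive records it covers. Suppose one rule has at least the support of another, and has confidence at least as far from the expected value on the same side. Then the second rule, if its support is positive, lies in the triangle formed by the first rule, the origin, and the point representing the whole data-set. The metric is minimal along the side joining the last two corners, so by convexity the first rule is at least as good as the second.

The proof also shows where the published statement needs correcting. If every best rule has confidence 0 or 1, the statement can fail through a discontinuity of the metric, or through a tie among rules of zero support. We include a proviso for each difficulty and show that neither can be dropped. For continuous metrics, the mining procedure proposed in [1] is correct with no tie-breaking at all.

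## 2. Preliminaries

### 2.1 Problem Statement

We use the framework of [1]. An instance $I=\langle U,D,\le,C,N\rangle$ consists of a finite set $U$ of conditions, a finite data-set $D$, an order on rules, a consequent $C$, and a set $N$ of constraints. A rule $A\to C$ has as its antecedent a subset of $U$, read as a conjunction or a disjunction. We call a rule *feasible* if it satisfies $N$. Nothing below depends on the form of the antecedents or constraints.

Let $P$ and $Q$ be the numbers of records that do and do not satisfy $C$. We represent a rule $r=A\to C$ by the point $(x,y)$, where $y$ counts the records satisfying $A$ and $C$, and $x$ counts those satisfying $A$ but not $C$. Its *antecedent support* is $x+y$, and its *support* and *confidence* are

$$\sup(r)=y,\qquad \operatorname{conf}(r)=\frac{y}{x+y}.$$

A rule covering no record has no confidence, and is left out of consideration. Every rule therefore lies in the convex set

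$$R=\big([0,Q]\times[0,P]\big)\setminus\{(0,0)\}.$$

We use the same symbol for a rule and its point, and apply $\operatorname{conf}$ to all points of $R$.

The whole data-set is represented by $d=(Q,P)$, whose confidence $c=P/|D|$ is the *expected confidence*. The points of confidence $c$ form the *diagonal* $\{td: 0<t\le 1\}$. We assume $0<c<1$, since otherwise every rule is on the diagonal and the theorem is trivial.

### 2.2 Previous Proofs and Related Results

The proof in [1] varies support and confidence one at a time. Its Lemmas 3.6 and 3.7 give two monotonicity properties on each side of the diagonal. Those for support rest on a perturbation argument by contradiction, because the metric is undefined at the origin. Lemmas 3.3 and 3.5 turn these properties into statements about orders, and Observation 3.4 joins the two sides. Hämäläinen [5] takes similar monotonicity properties as axioms, and verifies them for individual metrics by differentiation.

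A second line of work uses the fact that a convex function on a polygon is maximized at a vertex. Morimoto et al. [6] apply it to the convex hull of the rule points, and Morishita and Sese [7] to a parallelogram containing all specializations of a rule. Nijssen, Guns, and De Raedt [8] mine the itemsets on the convex hull in ROC space. This is the work closest to ours, and the idea of bounding a metric by its values at the corners of an enclosing polygon comes from it. To reach the border theorem through the hull, one must still relate its vertices to the two borders and deal with the missing value at the origin. Our proof compares two rules directly and constructs no hull.

Brzezińska, Greco, and Słowiński [3] study the border obtained by maximizing $y$ and minimizing $x$. That border can be larger than the upper support-confidence border, so placing a best rule on it is a weaker conclusion. For example, $(1,2)$ and $(2,4)$ are incomparable in that order, although the second has the same confidence and more support. Davis and Goadrich [4] relate the two kinds of dominance for entire curves.

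### 2.3 Optimal Sets

A feasible rule is *$I$-optimal* if no feasible rule is strictly greater in the order of $I$. An *$I$-optimal set* consists of one optimal rule from each equivalence class that contains one. There are finitely many rules, so every feasible rule is less than or equivalent to some member of any given optimal set.

### 2.4 Convexity

We call a function $f:R\to\mathbb{R}$ *admissible* if it is convex and attains its minimum at every point of the diagonal. These are the hypotheses of [1, Theorem 3.8]. As there, $f$ need not be defined at the origin.

Besides the definition of convexity, we use one textbook fact, which is also used in [1]: a real-valued convex function is continuous at every interior point of its domain [10, Theorem 10.1].

## 3. The Border Theorem

### 3.1 Definition

The two orders of [1] are as follows:

- $r\le_{sc}w$ if $\sup(r)\le\sup(w)$ and $\operatorname{conf}(r)\le\operatorname{conf}(w)$;
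- $r\le_{s\neg c}w$ if $\sup(r)\le\sup(w)$ and $\operatorname{conf}(r)\ge\operatorname{conf}(w)$.

In both, two rules are equivalent when they agree in support and confidence. Replacing the order of an instance $I$ by these orders gives instances $I_{sc}$ and $I_{s\neg c}$. Their optimal rules form the *upper* and *lower borders*.

### 3.2 Theoretical Implications

LEMMA 3.1: Let $f$ be admissible. Let $v=(x,y)$ and $w=(x',y')$ be points of $R$ such that $0<y\le y'$ and $\operatorname{conf}(v)$ lies weakly between $c$ and $\operatorname{conf}(w)$, in either order. If $x=0$, assume that $f$ is continuous at $v$. Then $f(v)\le f(w)$.

*Proof:* Since $x/y=1/\operatorname{conf}(v)-1$, the ratio $x/y$ lies between $x'/y'$ and $Q/P$. Write $x/y=\lambda x'/y'+(1-\lambda)Q/P$ with $0\le\lambda\le1$. Comparing coordinates gives

$$v=aw+bd,\qquad\text{where } a=\lambda\,\frac{y}{y'},\quad b=(1-\lambda)\,\frac{y}{P}. \tag{1}$$

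As $y\le y'\le P$, the number $e=1-a-b$ is non-negative. For $0<t\le1$, convexity and minimality on the diagonal give

$$f(v+etd)\le a f(w)+b f(d)+e f(td)\le f(w). \tag{2}$$

If $e=0$, this is the claim. If $e>0$, then (1) gives $x<Q$ and $y<P$, so either $v$ is interior to $R$ or $x=0$. In both cases $f$ is continuous at $v$, and we let $t\to0$. □

THEOREM 3.2: Let $I$ be an instance whose order ranks rules by an admissible function $f$, and let $r$ be an $I$-optimal rule. Let $O^+$ be any $I_{sc}$-optimal set and $O^-$ any $I_{s\neg c}$-optimal set. Assume that:

(a) if $\operatorname{conf}(r)$ is 0 or 1, then $f$ is continuous at $r$;

(b) if $\operatorname{conf}(r)=0$, then $O^-$ represents the feasible rules of zero support by one of largest antecedent support.

Then $O^+\cup O^-$ contains an $I$-optimal rule.

*Proof:* If $\operatorname{conf}(r)\ge c$, choose $w\in O^+$ with $r\le_{sc}w$. Otherwise choose $w\in O^-$ with $r\le_{s\neg c}w$. If $\sup(r)>0$, Lemma 3.1 gives $f(r)\le f(w)$, so $w$ is $I$-optimal.

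If $\sup(r)=0$, then $\operatorname{conf}(w)=0$ as well, so $r=(x,0)$ and $w=(x',0)$, with $x\le x'$ by (b). Thus (2) holds with $v=r$, $a=x/x'$, $b=0$, and $e=1-a$. By (a), letting $t\to0$ again gives $f(r)\le f(w)$. □

The limit serves only to avoid evaluating $f$ at the origin. If $f$ is convex on the closed rectangle and is minimal at the origin too, we simply put $t=0$ in (2), and neither continuity nor proviso (a) is needed. This is the case for entropy gain, gini, and chi-squared value (Appendix A).

Identity (1) has a probabilistic reading. A procedure that follows $w$ with probability $a$, accepts the record with probability $b$, and otherwise rejects it has expected counts $v$. Such randomization is familiar from Blackwell's comparison of experiments [2] and from ROC analysis [9].

### 3.3 Practical Implications

The procedure in [1] does not mine $O^-$ directly. It runs the upper-border miner a second time with the consequent negated. Lemma 3.1 justifies this without any tie-breaking.

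COROLLARY 3.3: Let $I$ have a feasible rule, and let its order rank rules by a continuous admissible function $f$. Let $O^+$ and $O'$ be any $\le_{sc}$-optimal sets for the consequents $C$ and $\neg C$ respectively, over the same feasible antecedents. Then the antecedent of some $I$-optimal rule appears in $O^+$ or $O'$.

*Proof:* Let $r$ be $I$-optimal. If $\operatorname{conf}(r)\ge c$, then $r$ has positive support, and Lemma 3.1 applies to $r$ and a member of $O^+$ above it. Negating the consequent exchanges the two coordinates and preserves admissibility and continuity. It also replaces $\operatorname{conf}(r)$ and $c$ by $1-\operatorname{conf}(r)$ and $1-c$. The case $\operatorname{conf}(r)<c$ therefore follows in the same way, with $O'$ in place of $O^+$. □

The other metrics considered in [1] lie outside its Theorem 3.8 and need no convexity argument. Appendix B treats them briefly.

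## 4. The Two Provisos

Theorem 3.8 of [1] is stated without (a) and (b). We show that each is needed. In both examples $D=\{1,2,3\}$, there are no constraints, and antecedents are conjunctions over $U=\{u_1,u_2\}$. Condition $u_1$ holds on records 1 and 2, and $u_2$ holds on record 1 only. The empty antecedent $\emptyset$ covers every record. We omit $\{u_1,u_2\}$, which covers the same records as $u_2$.

EXAMPLE 4.1 (TIES): Let $C$ hold on record 3 only. The antecedents $\emptyset,u_1,u_2$ have points $(2,1),(2,0),(1,0)$ and chi-squared values $0,\ 3,\ 3/4$. Since $u_1$ and $u_2$ both have support and confidence 0, we may take $O^+=\{\emptyset\}$ and $O^-=\{\emptyset,u_2\}$. Neither set contains a best rule, although (a) holds.

EXAMPLE 4.2 (DISCONTINUITY): Let $C$ hold on records 1 and 2. The points of $\emptyset,u_1,u_2$ are now $(1,2),(0,2),(0,1)$, so $O^+=\{u_1\}$ and $O^-=\{\emptyset\}$. Put $f(0,y)=2-y$, and $f(x,y)=0$ for $x>0$.

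This function is non-negative and vanishes on the diagonal. It is convex because it is affine on the edge $x=0$ and vanishes at the inner points of any segment not contained in that edge. It equals 1 at $u_2$ and 0 on $O^+\cup O^-$. The conclusion thus fails, although (b) holds vacuously.

The two examples differ by negating the consequent, and the upper border of the second omits $\emptyset$, which is on the lower border of the first. So $O'$ need not be an $I_{s\neg c}$-optimal set, contrary to [1, Lemma 3.9]. This is why we proved Corollary 3.3 directly.

## 5. Conclusions

We have reduced the border theorem to one explicit convex combination, valid on both sides of the diagonal and under arbitrary constraints. No hypothesis is added when some best rule has confidence strictly between 0 and 1. The extreme confidences call for a continuity proviso and, at confidence 0, a tie-break. Entropy gain, gini, and chi-squared value satisfy the first, and mining with the negated consequent makes the second unnecessary.

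## References

[1] Bayardo, R. J. and Agrawal, R. 1999. Mining the Most Interesting Rules. In *Proc. of the Fifth ACM SIGKDD Int'l Conf. on Knowledge Discovery and Data Mining*, 145-154.

[2] Blackwell, D. 1953. Equivalent Comparisons of Experiments. *Annals of Mathematical Statistics*, 24:265-272.

[3] Brzezińska, I.; Greco, S.; and Słowiński, R. 2007. Mining Pareto-Optimal Rules with Respect to Support and Confirmation or Support and Anti-Support. *Engineering Applications of Artificial Intelligence*, 20(5).

[4] Davis, J. and Goadrich, M. 2006. The Relationship Between Precision-Recall and ROC Curves. In *Proc. of the 23rd Int'l Conf. on Machine Learning*, 233-240.

[5] Hämäläinen, W. 2014. *General Upper Bounds for Well-Behaving Goodness Measures on Dependency Rules*. arXiv:1405.1339.

[6] Morimoto, Y.; Fukuda, T.; Matsuzawa, H.; Tokuyama, T.; and Yoda, K. 1998. Algorithms for Mining Association Rules for Binary Segmentations of Huge Categorical Databases. In *Proc. of the 24th Very Large Data Bases Conf.*, 380-391.

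[7] Morishita, S. and Sese, J. 2000. Traversing Itemset Lattices with Statistical Metric Pruning. In *Proc. of the ACM Symposium on Principles of Database Systems*, 226-236.

[8] Nijssen, S.; Guns, T.; and De Raedt, L. 2009. Correlated Itemset Mining in ROC Space: A Constraint Programming Approach. In *Proc. of the 15th ACM SIGKDD Int'l Conf. on Knowledge Discovery and Data Mining*, 647-656.

[9] Provost, F. and Fawcett, T. 2001. Robust Classification for Imprecise Environments. *Machine Learning*, 42:203-231.

[10] Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

## Appendix A

For completeness, we give the standard verification that the three named metrics are admissible and continuous (compare [6,7]). Let $\varphi$ be continuous and convex on $[0,1]$. Put $\Phi(0,0)=0$ and

$$\Phi(x,y)=(x+y)\,\varphi\!\left(\frac{y}{x+y}\right),\qquad f(v)=\Phi(v)+\Phi(d-v)-\Phi(d).$$

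The usual metrics arise from the following choices, where $0\log0=0$.

| $\varphi(p)$ | $f$ |
|---|---|
| $p\log p+(1-p)\log(1-p)$ | $(P+Q)\times$ entropy gain |
| $p^2+(1-p)^2$ | $(P+Q)\times$ gini |
| $(p-c)^2/(c(1-c))$ | chi-squared value |

The function $\Phi$ is continuous, including at the origin because $\varphi$ is bounded. It satisfies $\Phi(tv)=t\Phi(v)$ for $t\ge0$. The confidence of $u+v$ is the average of those of $u$ and $v$, weighted by antecedent support, so convexity of $\varphi$ gives $\Phi(u+v)\le\Phi(u)+\Phi(v)$.

Homogeneity and subadditivity make $\Phi$ convex, so $f$ is convex and continuous on the closed rectangle. Subadditivity gives $f\ge0$, and homogeneity gives $f(td)=0$ for $0\le t\le1$.

## Appendix B

Support, confidence, lift, and conviction are each non-decreasing functions of support alone or of confidence alone. Any $I_{sc}$-optimal set $O^+$ therefore contains a best rule for each of them.

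For gain and Laplace value, consider the condition $y-\theta(x+y)\ge\beta$, where $\theta>0$ and $\beta\ge0$. It forces $\operatorname{conf}(r)\ge\theta$, and can be written as

$$\sup(r)\,\big(1-\theta/\operatorname{conf}(r)\big)\ge\beta.$$

Both factors are non-negative, and neither decreases as we move upward in $\le_{sc}$. So if a feasible rule meets the condition, a member of $O^+$ does too.

- For the gain $y-\theta(x+y)$, suppose some feasible rule has confidence at least $\theta$. The best gain is then non-negative, and we take it as $\beta$.
- For the Laplace value $(y+1)/(x+y+k)$ with $k>1$, suppose some feasible rule has confidence at least $1/k$. The best value $L$ is then at least $1/k$, and we take $\theta=L$ and $\beta=kL-1$.

Under the stated supposition, $O^+$ contains a best rule in each case.
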